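\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{A Short Proof of the Cold-Start Regret Reduction\\ in Online Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Multiple Testing (OMT) procedures lose their power during a long run of true nulls. Hao, Zhou, Kong and Wei showed that a small perturbation of the thresholds then lowers the Weighted Regret by $\Omega(\sqrt T)$, once the ratio of the two error costs exceeds an explicit value. We give a half-page proof of this theorem, with the same critical ratio and the same leading constant. The benefit of a threshold is a Lipschitz function that vanishes at zero, so it is nearly additive, and the base procedure can be deleted from the comparison. What remains is a sum of $t^{-1/2}$. The estimate is two-sided, so it also locates the phase transition exactly. A separate argument extends the result to every rule that controls the false discovery rate using past decisions alone, and to SAFFRON, without the weak-signal restriction $L\alpha<1$.
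\end{abstract}

\section{Introduction}

An Online Multiple Testing (OMT) procedure receives $p$-values one at a time and must rule on each as it arrives \cite{FS08,JM18}. To keep the False Discovery Rate (FDR) below a level $\alpha$, the standard procedures pay for their tests from a stock of wealth that only rejections replenish. A long run of nulls therefore leaves the thresholds close to zero, and later signals are missed.

Hao, Zhou, Kong and Wei \cite{HZKW} measure this loss by a \textit{Weighted Regret}. They propose \textit{Decoupled-OMT} (DOMT), which adds noise of order $t^{-1/2}$ to the thresholds of a base procedure. Their main result \cite[Theorem 6 and Remark 11]{HZKW} concerns a null phase followed by a burst of weak signals. It says that DOMT lowers the regret by $\Omega(\sqrt T)$ when the cost ratio exceeds a value $M^*$, which includes a ``Cold-Start Tax''.

Their proof is elementary, but it is assembled from three separate one-sided estimates. The true discoveries of the baseline are bounded above, after conditioning on a null phase without rejections. The true discoveries of DOMT are bounded below. The extra false positives are bounded above, using a step from their martingale analysis of the false discovery proportion. A further leading-order calculation then presents $M^*$ as a phase transition.

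We replace this accounting with one inequality. A Lipschitz function that vanishes at zero is additive up to a multiple of its smaller argument. The baseline thresholds have bounded expected sum. Adding noise to the baseline therefore has the same effect, up to $\mathcal O(1)$, as adding it to the rule that never rejects, and that effect can be written down at once.

The \textbf{contributions} of this note are:
\textbf{(i) Proof}: a derivation of the regret reduction and of the closed form of $M^*$ that treats both error types together and conditions on no event (Section \ref{sec:main}).
\textbf{(ii) Sharpness}: the matching converse, from the same inequality (Section \ref{sec:main}).
\textbf{(iii) Scope}: an extension in which FDR control replaces both the wealth constraint and the condition $L\alpha<1$ (Section \ref{sec:fdr}).
The main proof is given in full in the text. The extension, on which it does not depend, is proved in Appendix \ref{app}.

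\section{Related work}

Wealth-based online testing begins with $\alpha$-investing \cite{FS08} and includes LOND, LORD \cite{JM15,JM18} and SAFFRON \cite{RZWJ18}. The collapse of their thresholds is known as $\alpha$-death \cite{RYWJ17,RKJC21}. A related offline phenomenon is criticality: below a critical level, the Benjamini--Hochberg procedure makes a bounded number of discoveries \cite{Chi07}. Weighted sums of the two error types are a classical loss in multiple testing \cite{GW02,SC07}. The closest work is \cite{HZKW}, which contains the only earlier proof we know. The algorithm, the model and the formula for $M^*$ come from there. So do two ideas that we keep: using $L\alpha<1$ to solve the wealth constraint for its own left side, and evaluating the rule that tests at the noise level alone. Our simplification is the two-sided reduction \eqref{eq:delete} to that rule.

\section{Problem setup}
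\label{sec:setup}

This section recalls the model of \cite{HZKW} and fixes notation.

\textbf{The bursty stream.} The pairs $(Y_t,p_t)$, $1\le t\le T$, are independent. The $p$-value $p_t$ is uniform on $[0,1]$ if $Y_t=0$, and has distribution function $G$ if $Y_t=1$. The signal probability $q_t=\Pp(Y_t=1)$ is $0$ for $t\le T_0$ and $1-\pi$ for $t>T_0$, where $\pi\in(0,1)$. We write $\rho=T_0/T\in(0,1)$.

\textbf{Assumptions on the signals.} The function $G$ is $L$-Lipschitz, with $L\ge1$ and $G(0)=0$. There are $\mu>0$ and $x_0\in(0,1]$ such that $G(x)\ge\mu x$ on $[0,x_0]$. We set $G(x)=1$ for $x\ge1$.

\textbf{The base procedure.} The baseline chooses $\lambda_t\in[0,1]$ as a function of $p_1,\dots,p_{t-1}$, and rejects when $p_t\le\lambda_t$. Let $R_T$ be its number of rejections. Its \textit{wealth constraint} at level $\alpha\in(0,1)$ is
\begin{equation}
\label{eq:wealth}
\sum_{t=1}^T\lambda_t\le\alpha(1+R_T).
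\end{equation}
LOND satisfies \eqref{eq:wealth}, since it uses $\lambda_t=\alpha\gamma_t\max(1,R_{t-1})$ with $\sum_t\gamma_t\le1$. So does LORD, which spends only its initial wealth and one reward per rejection, each at most $\alpha$.

\textbf{The DOMT wrapper.} Fix $\kappa>0$ and put $\epsilon_t=\kappa\alpha/\sqrt t$. The variables $\xi_t\sim\mathrm{Uniform}[0,\epsilon_t]$ are independent of each other and of the data. DOMT rejects when $p_t\le\lambda_t+\xi_t$; clipping this threshold at $1$ changes no decision. The baseline never sees the additional rejections.

\textbf{Evaluation metric.} For weights $a,b>0$, let $\mathrm{Regret}_T=aV_T+bM_T$, where $V_T$ counts false positives and $M_T$ counts false negatives. We study
\[
\Delta_T=\E[\mathrm{Regret}_T^{\mathrm{base}}]-\E[\mathrm{Regret}_T^{\mathrm{DOMT}}].
\]

\begin{remark}[Which baselines are meant]
Theorem 6 of \cite{HZKW} speaks of any base procedure, and its proof assumes \eqref{eq:wealth}. Some restriction is necessary, since $\lambda_t\equiv1$ gives $\Delta_T=0$. The regularity conditions of \cite{HZKW} also list a linear discovery rate for the baseline, which serves their FDR analysis. We do not assume it. Indeed, \eqref{eq:budget} below shows that it is incompatible with \eqref{eq:wealth} when $L\alpha<1$.
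\end{remark}

\section{The regret reduction by deleting the baseline}
\label{sec:main}

We now state and prove the theorem. The critical ratio of \cite{HZKW} is
\[
M^*(\rho)=\frac{\pi}{\mu(1-\pi)}+\frac{1}{\mu(1-\pi)}\,\frac{\sqrt\rho}{1-\sqrt\rho},
\]
whose second term is the Cold-Start Tax. With $c=b\mu(1-\pi)-a\pi$, define
\begin{equation}
\label{eq:Phi}
\Phi(\rho)=c\,(1-\sqrt\rho)-a\sqrt\rho=\mu(1-\pi)(1-\sqrt\rho)\,\bigl(b-aM^*(\rho)\bigr).
\end{equation}

\begin{theorem}[Regret reduction and its phase transition]
\label{thm:main}
Assume \eqref{eq:wealth} and $L\alpha<1$.
\begin{enumerate}
\item[(a)] For all $T>T_0\ge(\kappa\alpha/x_0)^2$,
\[
\Delta_T\ \ge\ \kappa\alpha\,\Phi(\rho)\sqrt T-\kappa\alpha(a+|c|)-\frac{\alpha(a+bL)}{1-L\alpha}.
\]
In particular, if $T_0=\Theta(T)$ with $\rho\le\bar\rho<1$, then $\Delta_T=\Omega(\sqrt T)$ whenever $b/a>M^*(\bar\rho)$.
\item[(b)] If the assumption $G(x)\ge\mu x$ is replaced by $G'(0)=\mu>0$, then $\Delta_T=\kappa\alpha\,\Phi(\rho)\sqrt T+o(\sqrt T)$ as $T_0\to\infty$.
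\end{enumerate}
\end{theorem}

\begin{proof}
Testing at a fixed threshold $x\ge0$ in round $t$ has expected cost $bq_t-h_t(x)$, where
\[
h_t(x)=b\,q_t\,G(x)-a\,(1-q_t)\min(x,1).
\]
Since $(\lambda_t,\xi_t)$ is independent of $(Y_t,p_t)$, we have $\Delta_T=\sum_{t\le T}\E[h_t(\lambda_t+\xi_t)-h_t(\lambda_t)]$.

\textbf{Step 1: Deleting the baseline.} Both $h_t(x+y)-h_t(x)$ and $h_t(y)=h_t(y)-h_t(0)$ lie in $[-ay,bLy]$. Their difference is symmetric in $x$ and $y$, so its absolute value is at most $(a+bL)\min(x,y)$. Hence, for every baseline,
\begin{equation}
\label{eq:delete}
\Bigl|\Delta_T-\sum_{t\le T}\E h_t(\xi_t)\Bigr|\le(a+bL)\,D_T,
\qquad D_T:=\sum_{t\le T}\E\min(\lambda_t,\xi_t).
\end{equation}
Let $B=\sum_{t\le T}\E\lambda_t$. As $\Pp(p_t\le x)\le Lx$, we have $\E R_T\le LB$. Thus \eqref{eq:wealth} gives $B\le\alpha(1+LB)$, and
\begin{equation}
\label{eq:budget}
D_T\le B\le\frac{\alpha}{1-L\alpha}.
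\end{equation}

\textbf{Step 2: Evaluating the noise.} For $t\le T_0$ we have $h_t(\xi_t)\ge-a\xi_t$. For $t>T_0$ we have $\xi_t\le x_0$, so $h_t(\xi_t)\ge c\,\xi_t$. Therefore
\begin{equation}
\label{eq:noise}
\sum_{t\le T}\E h_t(\xi_t)\ \ge\ \kappa\alpha\Bigl(c\sum_{T_0<t\le T}\frac1{2\sqrt t}-a\sum_{t\le T_0}\frac1{2\sqrt t}\Bigr).
\end{equation}
The last two sums are within $1$ of $\sqrt T-\sqrt{T_0}$ and $\sqrt{T_0}$. So the right side is within $\kappa\alpha(a+|c|)$ of $\kappa\alpha\Phi(\rho)\sqrt T$, which proves the inequality in (a). If $\rho\le\bar\rho$ and $b/a>M^*(\bar\rho)$, then $\Phi(\rho)\ge\Phi(\bar\rho)>0$ by \eqref{eq:Phi}.

For (b), $h_t(\xi_t)=(c+o(1))\xi_t$ uniformly in $t>T_0$, and $h_t(\xi_t)=-a\xi_t$ for $(\kappa\alpha)^2\le t\le T_0$. The two sides of \eqref{eq:noise} then differ by $o(\sqrt T)$.
\end{proof}

\begin{remark}[Order, weights and sharpness]
The increment bound in Step 1 gives $\Delta_T\le bL\kappa\alpha\sqrt T$ for every baseline, so the order $\sqrt T$ is optimal for DOMT. Now fix $\rho$. If $b/a\ge2M^*(\rho)$, then $b-aM^*(\rho)\ge b/2$, and (a) gives the weight-sensitive rate $\Omega(b\kappa\alpha\sqrt T)$ of \cite[Theorem 7]{HZKW}. If $\mu=G'(0)$ and $b/a<M^*(\rho)$, then (b) shows that DOMT raises the regret by $\Theta(\sqrt T)$. The transition is thus exact when $\mu$ is the true slope of $G$ at zero.
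\end{remark}

\begin{remark}[The linear term remains]
In a burst round, a threshold $x\in[0,1]$ has expected cost
\[
a\pi x+b(1-\pi)(1-G(x))\ \ge\ \min\{a\pi/L,\ b(1-\pi)\},
\]
because $x\ge G(x)/L$. Every procedure, randomized or not, therefore has expected regret $\Omega(T-T_0)$. With no null phase, this is the impossibility statement in the Duality of Regret Conservation \cite[Corollary 1]{HZKW}, whose proof rests on the same comparison.
\end{remark}

\section{The regret reduction under FDR control}
\label{sec:fdr}

The proof in \cite{HZKW} treats SAFFRON as an instance of \eqref{eq:wealth}, but SAFFRON does not satisfy that constraint. Let $\theta$ be its candidate threshold, with $0<\lambda_1<\theta$. With positive probability, all of $p_1,\dots,p_T$ fall in $(\lambda_1,\theta]$. Then $R_T=0$ and $\lambda_t=\lambda_1$ throughout, so \eqref{eq:wealth} fails for large $T$. This section closes the gap. Since \eqref{eq:delete} and Step 2 hold for every baseline, it suffices to show that $D_T=o(\sqrt T)$.

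\textbf{Scheduled procedures.} Fix $\theta\in[0,1)$, and call round $s$ \textit{idle} if $\lambda_s<p_s\le\theta$. Let $w_t$ be the binary word of baseline decisions in the non-idle rounds before $t$, with $1$ for a rejection. The baseline is \textit{scheduled} if $\lambda_t=f(w_t)$ for some $\theta$ and $f$ that do not depend on $T$. For $\theta=0$ no round is idle, so this covers every online rule whose levels depend only on past decisions, in the sense of \cite{JM18}. SAFFRON with constant candidate threshold $\theta$ is also scheduled. Its level is at most $\theta$, and is determined by the numbers of $p$-values above $\theta$ since the start and since each rejection \cite[Section 2.3]{RZWJ18}.

\textbf{FDR control.} We say that the baseline \textit{controls the FDR} if
\[
\limsup_{n\to\infty}\E\bigl[V_n/\max(1,R_n)\bigr]\le\alpha
\]
for every stream of independent $p$-values with uniform nulls and arbitrary non-nulls. This holds for LOND \cite[Corollary 2.2 and Remark 2.3]{JM15} and for SAFFRON \cite[Theorem 1(d)]{RZWJ18}. It holds for the monotone versions of LORD when the initial wealth plus the reward is at most $\alpha$ \cite[Theorem 3.1]{JM18}.

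\begin{theorem}[Regret reduction without a wealth constraint]
\label{thm:fdr}
Let the baseline be scheduled and control the FDR, and let $L\ge1$ be arbitrary. As $T_0\to\infty$ we have $D_T=o(\sqrt T)$, and hence
\[
\Delta_T\ge\kappa\alpha\,\Phi(\rho)\sqrt T-o(\sqrt T).
\]
The $\Omega(\sqrt T)$ conclusion of Theorem \ref{thm:main}(a) and the expansion in Theorem \ref{thm:main}(b) remain valid.
\end{theorem}

The proof is deferred to Appendix \ref{app}.

\begin{remark}[The role of the cold start]
In Theorem \ref{thm:main} the baseline is negligible because the signals are weak, with or without a null phase. In Theorem \ref{thm:fdr} it is negligible because of the null phase. On pure noise, an FDR-controlling rule eventually stops rejecting. For a scheduled rule, the burst multiplies the chance of a further rejection by at most $L/\pi$.
\end{remark}

\section{Conclusion}

Up to the error $(a+bL)D_T$, the effect of DOMT on the Weighted Regret does not depend on the baseline. This gives the $\sqrt T$ reduction, the Cold-Start Tax and its sharpness in one calculation. The wealth constraint bounds the error in one line, and for scheduled procedures FDR control is enough. These results concern regret only; we make no claim about the FDR of DOMT itself after a cold start.

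\begin{thebibliography}{99}

\bibitem{Chi07}
Z.~Chi. On the performance of FDR control: constraints and a partial solution. \textit{Annals of Statistics}, 35(4), 2007.

\bibitem{FS08}
D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \textit{Journal of the Royal Statistical Society, Series B}, 70, 2008.

\bibitem{GW02}
C.~Genovese and L.~Wasserman. Operating characteristics and extensions of the false discovery rate procedure. \textit{Journal of the Royal Statistical Society, Series B}, 64, 2002.

\bibitem{HZKW}
Q.~Hao, K.~Zhou, F.~Kong, and H.~Wei. A regret perspective on online multiple testing. arXiv:2605.13916, 2026.

\bibitem{JM15}
A.~Javanmard and A.~Montanari. On online control of false discovery rate. arXiv:1502.06197, 2015.

\bibitem{JM18}
A.~Javanmard and A.~Montanari. Online rules for control of false discovery rate and false discovery exceedance. \textit{Annals of Statistics}, 46(2):526--554, 2018. Numbering as in arXiv:1603.09000.

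\bibitem{RYWJ17}
A.~Ramdas, F.~Yang, M.~J. Wainwright, and M.~I. Jordan. Online control of the false discovery rate with decaying memory. In \textit{NeurIPS}, 2017.

\bibitem{RZWJ18}
A.~Ramdas, T.~Zrnic, M.~J. Wainwright, and M.~I. Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. In \textit{ICML}, 2018. Numbering as in arXiv:1802.09098.

\bibitem{RKJC21}
Q.~Rebjock, B.~Kurt, T.~Januschowski, and L.~Callot. Online false discovery rate control for anomaly detection in time series. arXiv:2112.03196, 2021.

\bibitem{SC07}
W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \textit{Journal of the American Statistical Association}, 102, 2007.

\bibitem{Wil91}
D.~Williams. \textit{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\appendix

\section{Deferred Proof for Section \ref{sec:fdr}}
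\label{app}

We use L\'evy's zero--one law \cite[Section 14.2]{Wil91}: if an event $I$ is determined by $p_1,p_2,\dots$, then its conditional probability given $p_1,\dots,p_n$ converges almost surely to $\mathbf 1_I$.

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
All rejections below are those of the baseline. Let $\Pp_0$ be the law of an infinite stream of independent uniform $p$-values. Under $\Pp$, let the burst continue forever; this does not change $D_T$. The first $T_0$ $p$-values have the same law under $\Pp$ and $\Pp_0$. Put $K=L/\pi\ge1$.

\textbf{Step 1: Rejections stop on pure noise.} Let $I$ be the event of infinitely many rejections. Fix any values of $p_1,\dots,p_n$, regard them as deterministic non-null $p$-values, and follow them with independent nulls. On $I$, the false discovery proportion of this stream tends to $1$. Fatou's lemma and FDR control give
\[
\Pp_0(I\mid p_1,\dots,p_n)\le\alpha<1 .
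\]
By L\'evy's law, $\Pp_0(I)=0$. Hence $\eta_m:=\Pp_0(\text{some rejection after round }m)$ tends to $0$ as $m\to\infty$.

\textbf{Step 2: The burst rarely restarts them.} Condition on $p_1,\dots,p_{T_0}$. For $i\ge0$, let $z_i$ be the value of $f$ at the word $w_{T_0+1}$ followed by $i$ zeros. Until its next rejection, the baseline passes through stages $i=0,1,\dots$. In stage $i$ it holds the threshold $z_i$ until a $p$-value falls in
\[
A_i=[0,z_i]\cup(\theta,1].
\]
It then either rejects or moves to stage $i+1$.

In the burst, the density of $p_t$ lies between $\pi$ and $L$. The set $A_i$ has length $|A_i|\ge1-\theta>0$, so each stage ends almost surely under both laws. Given that stage $i$ is reached, it ends in a rejection with probability $u_i=z_i/|A_i|$ under $\Pp_0$, and with probability at most $v_i:=\min(1,Ku_i)$ under $\Pp$. Since $u_i\le v_i\le Ku_i$, the conditional probability under $\Pp$ of a rejection after $T_0$ is at most
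\[
1-\prod_{i\ge0}(1-v_i)=\sum_{i\ge0}v_i\prod_{j<i}(1-v_j)\le K\sum_{i\ge0}u_i\prod_{j<i}(1-u_j).
\]
The right side is $K$ times the conditional probability of the same event under $\Pp_0$.

\textbf{Step 3: Bounding $D_T$.} Fix $m\le T_0$, and let $\tau$ be the time of the first rejection after round $m$, with $\tau=\infty$ if there is none. Step 2, applied on $\{\tau>T_0\}$, gives
\[
\Pp(\tau<\infty)\le\Pp_0(\tau\le T_0)+K\,\Pp_0(T_0<\tau<\infty)\le K\eta_m .
\]
Given the past, round $t$ is a rejection with probability at least $\pi\lambda_t$. Therefore
\[
\pi\sum_{t>m}\E\bigl[\lambda_t\mathbf 1\{\tau\ge t\}\bigr]\le\sum_{t>m}\Pp(\tau=t)\le1 .
\]
Bound $\min(\lambda_t,\xi_t)$ by $1$ for $t\le m$, by $\lambda_t$ for $m<t\le\tau$, and by $\epsilon_t$ for $t>\tau$. As $\sum_{t\le T}\epsilon_t\le2\kappa\alpha\sqrt T$, we obtain
\[
D_T\le m+\frac1\pi+2K\eta_m\,\kappa\alpha\sqrt T .
\]
Letting $T_0\to\infty$ and then $m\to\infty$ shows that $D_T=o(\sqrt T)$. Using this in place of \eqref{eq:budget} in the proof of Theorem \ref{thm:main} gives the remaining claims.
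\end{proof}

\end{document}
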